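# When Must a Reduction See the Label? The Power of Convex Reductions to Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification problem reduces to convex Multiple-Instance Learning (MIL) when each labeled example can be turned into a negative bag. The usual bags are differences of feature vectors that can be listed before the label is known, so the resulting classifier maximizes a linear score. We ask whether bags that depend arbitrarily on the label achieve more than scores with arbitrary features or kernels. With two classes they do not. With three classes and bags of size two, they can save exponentially in dimension. For every rule that computes a label from a fixed number of halfspaces, we characterize both schemes: bags of polynomial cost exist exactly when every *pair* of classes is split by a parity, and scores of polynomial cost exist exactly when every *set* of classes is. Moreover, for bags of size $r\ge2$ and margin $\gamma\le r^{-C}$, the best margin that scores can guarantee is $\exp(-\Theta(r\log r\log^2(1/\gamma)))$.

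## 1 Introduction

This paper studies how much a learning reduction gains by looking at the label. The question comes from Suehiro and Takimoto (2022), who reduce many learning problems to MIL. Their scheme transforms an instance and its label jointly, and it yields a convex program when all bags are negative.

Their reductions for multi-class learning and top-1 ranking use little of this freedom. Each label or item $y$ receives a feature vector $\psi(x,y)$, and the true label only selects the vector that is subtracted from the others. It is natural to suspect that, after a change of features, every reduction to negative bags has this form. Convex MIL would then be no more expressive than a multi-class SVM with a well-chosen kernel.

We show that the suspicion is correct for two classes and false from three classes on. Known lower bounds for kernels do not decide the matter. They show that one class can be hard to separate from the union of the others, but that already happens for problems that are defined by linear scores. We need an obstruction to scores themselves, and we find one in cycles of pairwise comparisons, as in Condorcet's paradox.

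Our contributions are the following.

- We show that negative bags are equivalent to pairwise linear tests and capture every convex Lipschitz surrogate in the realizable case.
- We characterize the rules of halfspaces that have polynomial-cost bags, and those that have polynomial-cost scores.
- We give a three-class problem with bags of size two in dimension $3n$ for which scores need dimension $2^{\Omega(n)}$.
- We determine the worst-case cost of replacing bags by scores, as a function of the bag size and the margin, up to a constant factor in the exponent.

The lower bounds are proved in the appendices.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $I(\cdot)$ for the indicator function, and $\mathbb B$ for the unit ball of a real Hilbert space $\mathbb H$.

A *$k$-class problem* is a set $\mathcal H$ of maps $h:\mathcal X\to[k]\cup\{*\}$. The value $h(x)=*$ means that $x$ does not occur when the target is $h$, as under a margin assumption (Alon et al., 2021). The problem is *total* if $*$ is never used.

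Let $\mathcal A$ be the set of real polynomials whose coefficients have absolute values summing to at most $1$. Its members are bounded by $1$ on the complex unit polydisc. Deleting the terms of degree above $D$ changes a member by at most $b^D$ wherever all $|t_j|\le b\le1$.

**Lemma 1 (Polynomial features).** Let $P\in\mathcal A$ have degree at most $D$, and let $z_1,\dots,z_N\in\mathbb B$. For $w\in\mathbb B$ put $\bar w=(D+1)^{-1/2}\bigoplus_{j=0}^Dw^{\otimes j}$, so that $\|\bar w\|\le1$. There is a vector $\psi$ of norm at most $1$, independent of $w$, with
$$\langle\bar w,\psi\rangle=(D+1)^{-1/2}P(\langle w,z_1\rangle,\dots,\langle w,z_N\rangle).$$

*Proof.* Replace each monomial of $P$ by the corresponding tensor product of the $z_j$. ∎

**Isotropic position (Forster, 2002).** Take a finite family of at least $d$ vectors $\phi\in\mathbb R^d$, any $d$ of which are independent. There is an invertible matrix $A$ such that the unit vectors $A\phi/\|A\phi\|$ have average outer product $\mathrm{Id}/d$.

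**Lemma 2 (Normalization).** Let $W,X$ be finite sets, and fix a connected graph on a set $V$ with $2\le|V|\le k$. Suppose that $\phi:W\to\mathbb R^d$ and $\psi:X\times V\to\mathbb R^d$ satisfy a nonempty collection of strict inequalities
$$M_{yy'}(v,x):=\langle\phi(v),\psi(x,y)-\psi(x,y')\rangle>0.$$
Then there are maps into a Euclidean unit ball that satisfy the same inequalities and for which some edge has $\mathbb E M_{yy'}^2\ge1/(k^4d)$, where $(v,x)$ is uniform.

*Proof.* Project onto the span of the $\phi(v)$, so that $d\le|W|$. Perturb the $\phi(v)$ into general position and make the $\psi(x,y)$ distinct. Replace $\phi$ by $A\phi/\|A\phi\|$ and $\psi$ by $A^{-\top}\psi$. For each $x$, subtract one of the $\psi(x,y)$ from all of them and rescale so that the largest norm is $1$.

By connectivity, each $x$ has an edge with $\|\psi(x,y)-\psi(x,y')\|\ge1/k$. There are fewer than $k^2$ edges, and $\mathbb E_v\langle\phi(v),u\rangle^2=\|u\|^2/d$ for every $u$. ∎

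## 3 Two reduction schemes

**Definition 1 (Negative-bag reduction).** A negative-bag reduction of $\mathcal H$ consists of finite nonempty bags $\alpha(x,y)\subset\mathbb B$ and vectors $w_h\in\mathbb B$ such that:

- (a) for every $w\in\mathbb H$ and every $x$, at most one label $y$ has $\max_{z\in\alpha(x,y)}\langle w,z\rangle<0$;
- (b) if $h(x)=y\ne*$, then $\max_{z\in\alpha(x,y)}\langle w_h,z\rangle<0$.

It has *margin* $\gamma$ if the maximum in (b) is always at most $-\gamma$. Its *dimension* is $\dim\mathbb H$.

Let $\beta(w)(x)$ be the label in (a), or $*$ if there is none. Then
$$I\big(\beta(w)(x)\ne y\big)=I\Big(\max_{z\in\alpha(x,y)}\langle w,z\rangle\ge0\Big).$$
This is the identity that defines an ERM-reduction in Suehiro and Takimoto (2022), with zero-one losses and bag label $-1$. Replacing the right side by a hinge loss gives a convex program.

**Definition 2 (Score representation).** A score representation of $\mathcal H$ consists of vectors $\psi(x,y),w_h\in\mathbb B$ such that
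$$\langle w_h,\psi(x,y)-\psi(x,y')\rangle>0\quad\text{whenever }h(x)=y\ne*\text{ and }y'\ne y.$$
It has *margin* $\gamma$ if the left side is always at least $2\gamma$.

This covers multi-class SVMs, softmax regression and one-versus-rest classifiers, with any joint feature map. Scores give the bags $\{(\psi(x,y')-\psi(x,y))/2:y'\ne y\}$, with the same margin and dimension. Our question concerns the converse. The lower bounds will hold without any computability assumption on $\psi$.

**Proposition 1 (Pairwise form).** A negative-bag reduction in $\mathbb H$ exists if and only if there are $w_h\in\mathbb B$ and $u_{x,y,y'}=-u_{x,y',y}\in\mathbb B$ with $\langle w_h,u_{x,y,y'}\rangle>0$ whenever $h(x)=y\ne*$ and $y'\ne y$. The equivalence preserves the margin. In particular, bags of size $k-1$ suffice, and for $k=2$ bags and scores are equivalent.

*Proof.* Given the tests, use the bags $\{-u_{x,y,y'}:y'\ne y\}$.

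Conversely, (a) and the separation theorem put $0$ in the convex hull of $\alpha(x,y)\cup\alpha(x,y')$. Thus $\lambda a+(1-\lambda)a'=0$ for points $a,a'$ in the hulls of the two bags. By symmetry assume $\lambda\le1/2$. Put $u_{x,y,y'}=u=-a$, so that $a'=cu$ with $c\in[0,1]$.

If $h(x)=y$, then $\langle w_h,u\rangle=-\langle w_h,a\rangle$. If $h(x)=y'$, then $c\langle w_h,u\rangle=\langle w_h,a'\rangle<0$, so $\langle w_h,u\rangle\le\langle w_h,a'\rangle$. In both cases (b) gives the required sign and margin. For $k=2$, take $\psi(x,1)=-\psi(x,2)=u_{x,1,2}$. ∎

Negative bags are also complete for convex methods in the following sense.

**Proposition 2.** Let $W\subseteq\mathbb B$ be convex, and let each $\mathcal L(x,y,\cdot)$ be convex and $1$-Lipschitz on $W$. Suppose that some decoder maps $(w,x)$ to $y$ whenever $\mathcal L(x,y,w)<0$. Suppose also that each $h$ has a $w_h\in W$ with $\mathcal L(x,h(x),w_h)\le-\gamma$ whenever $h(x)\ne*$, where $0<\gamma\le1$. Then $\mathcal H$ has a negative-bag reduction in $\mathbb H\oplus\mathbb R$ with margin $\gamma/2$.

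*Proof.* Fix $x$ and put $C_y=\{w\in W:\mathcal L(x,y,w)\le-\gamma\}$. Points of $C_y$ and $C_{y'}$ are at distance at least $2\gamma$, since otherwise their midpoint would be decoded to both labels. By convexity there are $u\in\mathbb B$ and $b\in[-1,1]$ such that $\langle w,u\rangle-b$ is at least $\gamma$ on $C_y$ and at most $-\gamma$ on $C_{y'}$. (If one set is empty, take $u=0$ and $b=\pm1$.) Apply Proposition 1 to $(w_h,1)/\sqrt2$ and $(u,-b)/\sqrt2$. ∎

## 4 Characterization for rules of halfspaces

### 4.1 Problem formulation

A *rule* is a map $f:\{\pm1\}^N\to[k]\cup\{*\}$ whose classes $f^{-1}(y)$, $y\in[k]$, are nonempty. For tuples $v=(v_1,\dots,v_N)$ and $x=(x_1,\dots,x_N)$ of unit vectors in $\mathbb R^n$, put
$$h_v(x)=f\big(\operatorname{sign}\langle v_1,x_1\rangle,\dots,\operatorname{sign}\langle v_N,x_N\rangle\big),$$
with value $*$ if an inner product vanishes. This defines the *problem on the sphere*. The *problem on the cube* restricts all $v_j,x_j$ to $\{\pm n^{-1/2}\}^n$, with $n$ odd.

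Let $w=v/\sqrt N\in\mathbb R^{Nn}$, and let $z_j$ equal $x_j$ in block $j$ and zero elsewhere. On the cube, $|\langle w,z_j\rangle|\ge1/(n\sqrt N)$.

**Definition 3 (Split set).** A *parity* is a function $\chi(\sigma)=\prod_{j\in S}\sigma_j$ with $S\subseteq[N]$. A set $V$ of at least two labels is *split* if some parity is constant on each class $f^{-1}(y)$, $y\in V$, but is not constant on their union.

### 4.2 The characterization

**Theorem 3.** Fix a rule $f$. With constants depending only on $f$, the following hold.

1. If every pair of labels is split, both problems have negative-bag reductions of dimension $n^{O(1)}$, with margin $n^{-O(1)}$ on the cube.
2. If every set of at least two labels is split, both problems have score representations with these bounds.
3. If some pair is not split, every negative-bag reduction has dimension $2^{\Omega(n)}$ on the sphere, and dimension and inverse margin $n^{\Omega(\log n)}$ on the cube. If some set of at least two labels is not split, the same lower bounds hold for every score representation.

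*Proof of 1 and 2.* Write $t_j=\langle w,z_j\rangle$. A parity that splits a pair gives a test $\pm\prod_{j\in S}t_j$. Lemma 1 and Proposition 1 then give part 1.

For part 2 we construct polynomial scores $s_y\in\mathcal A$ recursively. A single label gets score $0$. Otherwise, a parity on some $S$ divides the current labels into $V_+$ and $V_-$. Put $p=\prod_{j\in S}t_j$, construct scores within each part, and replace $s_y$ by $\pm p(2+s_y)/3$ for $y\in V_\pm$.

The part containing the true label now has scores at least $|p|/3$, and its internal gaps are multiplied by $|p|/3$. The other part has negative scores. The final degree is at most $Nk$, and the true label wins by at least $(\min_j|t_j|^N/3)^k$. Apply Lemma 1. ∎

By Proposition 1, the statement about pairs in part 3 follows from the statement about scores, applied to the rule restricted to two labels. The statement about scores is proved in Appendices A and C. Both proofs rest on the following observation.

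**Lemma 3.** Let $V$ be a set of labels that is not split, and let $\chi$ be a parity. Suppose that numbers $c_y$ satisfy
$$\chi(\sigma)(c_y-c_{y'})\ge-\zeta\qquad\text{for all }y,y'\in V\text{ and }\sigma\in f^{-1}(y).$$
Then $|c_y-c_{y'}|\le2\zeta$ for all $y,y'\in V$.

*Proof.* If $\chi$ takes both values on some class $y$, every $c_{y'}$ is within $\zeta$ of $c_y$. Otherwise $\chi$ is constant on the union, and we can exchange $y$ and $y'$. ∎

The condition in part 2 says that $f$ is computed by a tree of parity tests in which each label has exactly one leaf. Recursive splitting produces such a tree. Conversely, a set of leaves is split at its lowest common ancestor.

## 5 Separating examples

**Problem setting:** Divide $N=3m$ signs into three blocks of length $m$, indexed modulo $3$. The *cyclic rule* $f_m$ outputs $(b,j)$ if block $b-1$ is entirely positive and the first negative sign in block $b$ is at position $j$. Otherwise it outputs $*$.

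The $3m$ classes are disjoint subcubes. For a class that fixes certain signs $\sigma_i$, use the bag of the corresponding vectors $-\sigma_iz_i$. Two disjoint subcubes fix some coordinate oppositely, so condition (a) holds. This reduction has bags of size at most $2m$, dimension $Nn$, and margin $1/(n\sqrt N)$ on the cube.

The rule can be made total with $m^3+1$ further subcubes. One is the all-positive point, and the others specify the first negative position in all three blocks. The bag size is then at most $3m$.

### 5.1 Few classes

The classes of $f_1$ are
$$(-,\cdot,+),\qquad(+,-,\cdot),\qquad(\cdot,+,-),$$
where a dot is a free coordinate. Each coordinate compares two of three candidates, and the label is the candidate who wins both comparisons.

**Corollary 4.** On the sphere, $f_1$ has a negative-bag reduction with bags of size two in dimension $3n$, whereas its score representations have dimension $2^{\Omega(n)}$. Among total rules, the conditions in parts 1 and 2 of Theorem 3 first differ at four labels.

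*Proof.* Each coordinate is free in one class of $f_1$. Hence only the trivial parity is constant on all three, and Theorem 3 applies.

View the cube as $\mathbb F_2^N$. A pair of classes is split exactly when their affine hulls are disjoint. Adding the class $\{(+,+,+),(-,-,-)\}$ to $f_1$ partitions $\mathbb F_2^3$ into four lines, so every pair is split while the original triple is not.

If a total rule has three labels and all pairs are split, its classes are affine subspaces. Their sizes are three powers of two that sum to $2^N$. One class is therefore a hyperplane, which splits the triple. ∎

### 5.2 Large bags

For growing $m$, the cyclic rule gives a gap that is exponential in the bag size.

**Theorem 5.** There are absolute constants $c,C>0$ with the following property. For every $r\ge2$ and $\gamma\le r^{-C}$, there is a finite problem with at most $r+1$ classes such that:

1. it has a negative-bag reduction with bags of size at most $r$, margin $\gamma$ and dimension at most $1/\gamma$;
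2. every score representation has dimension and inverse margin at least
$$\exp\big(c\,r\log r\,\log^2(1/\gamma)\big).$$

For $r\ge3$, the same holds for a total problem with $O(r^3)$ classes.

The proof is in Appendix D. It considers the three situations in which exactly one block is entirely positive. The winner in one situation must outscore the winner of the next. We show that the average score of the latter hardly changes between the two situations, so the three score gaps nearly sum to zero.

## 6 Kernelized simulation

A polynomial kernel matches Theorem 5. The construction is that of Newman (1964) and Beigel et al. (1995), which Klivans and Servedio (2008) and Beygelzimer et al. (2019) used for margins. We include the calculation to track the bag size.

**Theorem 6.** A negative-bag reduction with bags of size at most $r\ge2$ and margin $\gamma$ gives a score representation with margin $\exp(-O(r\log r\log^2(2/\gamma)))$.

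*Proof.* List each bag as $z_1,\dots,z_r$, repeating instances if necessary. Put
$$t_i=\big\langle(w_h,1)/\sqrt2,\ -(z_i,\gamma/2)/\sqrt2\big\rangle.$$
For the true label, all $t_i\ge\gamma/4$. For every other label, (a) gives some $t_i\le-\gamma/4$.

Let $\ell=\lceil\log_2(4/\gamma)\rceil$, $a=\lceil\log_9(2r)\rceil$ and $P(t)=\prod_{i=0}^\ell(2^{-i}+t)^{2a}$. Each $t\in[\gamma/4,1]$ lies within a factor two of one of these numbers $2^{-i}$. Hence $0\le P(-t)\le9^{-a}P(t)\le P(t)/(2r)$. It follows that
$$G=\prod_{i=1}^rP(t_i)-\sum_{i=1}^rP(-t_i)\prod_{j\ne i}P(t_j)$$
is at least $\frac12P(0)^r=\frac122^{-ar\ell(\ell+1)}$ for the true label, and at most $0$ for the others. Its degree is at most $2ar(\ell+1)$, and the absolute values of its coefficients sum to at most $(r+1)e^{4ar}$. Normalize $G$ and apply Lemma 1. ∎

Proposition 1 and Theorems 5 and 6 give the worst-case cost. (Unused labels can be given the bag $\{0\}$.)

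**Corollary 7.** Let $s=\min\{r,k-1\}\ge2$ and $\gamma\le s^{-C}$. Over all $k$-class problems that have a negative-bag reduction with bags of size at most $r$ and margin $\gamma$, the best score margin that can be guaranteed is
$$\exp\big(-\Theta(s\log s\,\log^2(1/\gamma))\big).$$

The dimension bound in Theorem 5 is also tight for its problems. They have $\log(k|\mathcal H||\mathcal X|)=O(1/\gamma)$, so we can apply the Johnson–Lindenstrauss lemma to the representation of Theorem 6.

## 7 Discussion

### 7.1 Related work

**Reductions to MIL:** Suehiro and Takimoto (2022) introduced the joint transformation and used it to transfer the generalization bounds of Sabato and Tishby (2012). Our results measure what the joint transformation adds in the convex case.

**Multi-class learning:** The closest work is Daniely et al. (2012). They show that, with the features fixed, linear scores essentially contain tree classifiers, and that all-pairs classifiers are strictly stronger when there are sufficiently many classes. We allow arbitrary new features, as in the generalized linear classes of Daniely and Shalev-Shwartz (2014). Theorem 3 is a converse to their result on trees. We know of no earlier lower bound for arbitrary score representations of pairwise separable problems.

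**Intersections of halfspaces:** Limits on binary embeddings go back to Ben-David et al. (2002) and Forster (2002). Minsky and Papert (1969) and Sherstov (2013, 2018) proved degree lower bounds for intersections. Bun et al. (2019) proved that intersections of two majorities need dimension $n^{\Omega(\log n)}$. Bun and Juvekar (2026) proved that $\mathrm{UPP}^{cc}$ is not closed under intersection, through an average-margin bound in continuous space.

The two-label case of Theorem 3 and Lemma 6 below belong to this line of work. Our contribution concerns three or more labels, where every two-label subproblem can be easy.

**Proof techniques:** Combining isotropic position with polynomial arguments follows Razborov and Sherstov (2010). Regularity of spherical averages, uniformly in the degree of the harmonics, was exploited by Lafforgue (2008). Lemma 5 adapts Stieltjes's (1894) calculation for the log-normal moment problem. The completion of $f_1$ is the standard five-part subcube partition that is not a decision tree.

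### 7.2 Practical implications

A negative-bag reduction can be trained by linear programming. It can also be trained by the Perceptron, which subtracts a violating instance after each error and makes at most $1/\gamma^2$ errors. A multi-class SVM may fail on the same data for every choice of kernel.

**Corollary 8.** Take a problem from Theorem 5, and let $\varepsilon=\exp(-cr\log r\log^2(1/\gamma))$. For every $\psi:\mathcal X\times[k]\to\mathbb B$, there are a target $h$ and a distribution of examples labeled by $h$ such that every $w$ satisfies
$$\mathbb E\max_{y'\ne y}\big(1-\langle w,\psi(x,y)-\psi(x,y')\rangle\big)_+\ge1-2\varepsilon\|w\|.$$

*Proof.* For each $h$, take the convex hull of the vectors $\psi(x,h(x))-\psi(x,y')$ with $h(x)\notin\{*,y'\}$. If all these hulls were farther than $2\varepsilon$ from the origin, their normalized nearest points would give scores with margin above $\varepsilon$. So one hull contains a convex combination of norm at most $2\varepsilon$. Use its weights as the distribution. ∎

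### 7.3 Conclusion and future work

Letting the bag depend on the label adds nothing for two classes and can save exponentially for three. For rules of halfspaces, the difference is exactly that between pairwise parity tests and parity trees. We have not determined the tight cost for margins above $r^{-C}$, or for total problems with only $O(r)$ classes. Our dimension bounds concern exact representations, and extending them to constant classification error remains open.

## A Proof of Theorem 3(3) on the sphere

Let $V$ be a set of labels that is not split. Suppose that there is a score representation of dimension $d$, and write $\phi(v)=w_{h_v}$. Assume that $n$ is large, and put $D=\lfloor n/4\rfloor-1$.

**Smoothness of averages.** Under $\mathbb E_t$, let the pairs $(v_j,x_j)$ be independent and uniform subject to $\langle v_j,x_j\rangle=t_j$. For measurable maps $\phi,\psi$ into a Euclidean unit ball, the Funk–Hecke formula gives
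$$F(t):=\mathbb E_t\langle\phi(v),\psi(x)\rangle=\sum_{\ell_1,\dots,\ell_N}c_\ell\prod_jP_{\ell_j}(t_j).$$
Here $c_\ell$ is the $L^2$ inner product of the corresponding harmonic components, so $\sum|c_\ell|\le1$. The normalized Gegenbauer polynomials satisfy Laplace's formula
$$P_\ell(t)=\mathbb E\,g(t)^\ell,\qquad g(t)=t+iU\sqrt{1-t^2},$$
where $U\in[-1,1]$ has density proportional to $(1-u^2)^{(n-4)/2}$. See Atkinson and Han (2012) for both formulas.

For real $|t|\le1/2$ we have $|g(t)|\le1-\frac38(1-U^2)$. On the complex disc of radius $5/8$ we have $|g'|\le2$. Thus $|g|\le1$ within distance $(1-U^2)/8$ of $t$. For $j\le n/4$, Cauchy's estimate gives
$$\frac{|P_\ell^{(j)}(t)|}{j!}\le8^j\,\mathbb E(1-U^2)^{-j}=8^j\prod_{i=0}^{j-1}\frac{n-3-2i}{n-4-2i}\le16^j.$$
Consequently,
$$|\partial^aF|\le a!\,16^{|a|}\quad\text{on }[-1/2,1/2]^N\text{ for all multi-indices with }|a|\le D+1.\tag{1}$$

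**Normalization.** Fix $\tau>0$. Partition the sphere into finitely many cells of equal measure and diameter below $\tau/2$, and choose a point in each. Restrict the representation to tuples of these points, and apply Lemma 2 with the complete graph on $V$. Extend the resulting maps to be constant on products of cells.

Let $(y_1,y_2)$ be the edge given by the lemma, and put
$$F_y(t)=\mathbb E_t\langle\phi(v),\psi(x,y)\rangle,\qquad Q(t)=\tfrac14\mathbb E_tM_{y_1y_2}^2.$$
All these functions satisfy (1), where for $Q$ we use tensor squares. Rounding changes each inner product by less than $\tau$. So if all $|t_j|\ge\tau$, then for $y,y'\in V$,
$$F_y\ge F_{y'}\ \text{ if }f(\operatorname{sign}t)=y,\qquad0\le Q\le F_{y_1}-F_{y_2}\ \text{ if }f(\operatorname{sign}t)=y_1.\tag{2}$$

Put $b=1/(32N)$. Independent uniform unit vectors have inner product above $b$ in absolute value with probability at most $2e^{-nb^2/2}$. Hence
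$$\max_{\|t\|_\infty\le b}Q(t)\ge\frac1{4k^4d}-2Ne^{-nb^2/2}.\tag{3}$$

Let $\tau\to0$. By (1) and the Arzelà–Ascoli theorem, along a subsequence the edge is fixed and all the functions converge in $C^D$. The limits satisfy (1) up to order $D$, (2) at all points of the box with nonzero coordinates, and (3).

**Vanishing at the origin.** We claim that the Taylor polynomials of degree below $D$ of the $F_y$ coincide. Otherwise, let $H_y$ be their homogeneous parts in the first degree where they are not all equal. Scaling (2) toward the origin gives $H_y\ge H_{y'}$ on the orthants of class $y$.

Among the monomials $t^a$ whose coefficients $c_y$ in the $H_y$ are not all equal, choose the one that minimizes $\sum_ja_jD^j$. It is unique because all $a_j<D$. Substituting $t_j=\sigma_js^{D^j}$ and letting $s\downarrow0$ gives $\sigma^a(c_y-c_{y'})\ge0$ for $\sigma\in f^{-1}(y)$. Since $\sigma^a$ is a parity, Lemma 3 with $\zeta=0$ makes all $c_y$ equal. This proves the claim.

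By (2), $Q(t)=O(\|t\|^D)$ on an open orthant, so its Taylor polynomial of degree below $D$ is zero. Taylor's theorem and (1) now give $Q(t)\le(16Nb)^D=2^{-D}$ for $\|t\|_\infty\le b$. By (3), $d=2^{\Omega(n)}$. ∎

## B Two lemmas for the cube

For $L\ge5$, put
$$\rho=e^{-L},\qquad\tau=e^{-3L},\qquad\delta=e^{-1/\tau},\qquad\Lambda=[\tau,1/36].$$
Let $T_y$ be the set of $t\in\mathbb R^N$ with all $|t_j|\in\Lambda$ and $f(\operatorname{sign}t)=y$.

**Definition 4 (Rigid rule).** The rule $f$ is *$\varepsilon$-rigid* if there are a connected graph on a set $V$ of at least two labels and, for each edge with some orientation $(y,y')$, a probability measure $\mu_{yy'}$ on $T_y$ with the following property. Whenever $F_y\in\mathcal A$ satisfy
$$F_y-F_{y'}\ge-\delta\ \text{ on }T_y\qquad\text{for all }y,y'\in V,\tag{4}$$
every edge has $\mathbb E_{\mu_{yy'}}(F_y-F_{y'})\le\varepsilon$.

**Lemma 4.** Let $f$ be $\varepsilon$-rigid, where $\delta\le\varepsilon\le1$ and $N\le1/\tau$. For odd $n\ge\tau^{-4}$, every score representation on the cube has margin at most $\varepsilon$ and dimension at least $1/(72k^4\sqrt\varepsilon)$.

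*Proof.* Under $\mathbb E_t$, let $v$ be uniform and $x_{ji}=v_{ji}\xi_{ji}$, where the $\xi_{ji}$ are independent signs with mean $t_j$. For maps $\phi,\psi$ into $\mathbb B$, Fourier expansion gives
$$\mathbb E_t\langle\phi(v),\psi(x)\rangle=\sum_{S_1,\dots,S_N\subseteq[n]}\langle\hat\phi(S),\hat\psi(S)\rangle\prod_jt_j^{|S_j|}.$$
This polynomial is in $\mathcal A$ by the Cauchy–Schwarz inequality and Parseval's identity. If all $|t_j|\ge\tau/2$, Hoeffding's inequality shows that $\operatorname{sign}\langle v_j,x_j\rangle=\operatorname{sign}t_j$ for all $j$, except with probability $Ne^{-n\tau^2/8}\le\delta/4$.

Put $\phi(v)=w_{h_v}$ and $F_y(t)=\mathbb E_t\langle\phi(v),\psi(x,y)\rangle$. For each $\lambda\in[1/2,1]$, the polynomials $F_y(\lambda t)$ satisfy (4). If the representation has margin $\gamma'$, then $F_y-F_{y'}\ge2\gamma'-\delta$ on $T_y$ for $y'\ne y$. Rigidity gives $\gamma'\le\varepsilon$.

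If the representation has dimension $d$, first normalize it by Lemma 2, and let $(y,y')$ be the resulting edge. Put $M=M_{yy'}$ and $Q(t)=\frac14\mathbb E_tM^2$. Then $Q\in\mathcal A$, by taking tensor squares, and $Q(0)\ge1/(4k^4d)$. Since $M^2/4\le M+3I(M\le0)$, rigidity gives
$$0\le q(\lambda):=\mathbb E_{t\sim\mu_{yy'}}Q(\lambda t)\le2\varepsilon\qquad(1/2\le\lambda\le1).$$

Let $D\ge0$ be the least integer with $36^{-D}\le\varepsilon$. The truncation of $q$ to degree $D$ is bounded by $3\varepsilon$ on $[1/2,1]$. By Chebyshev's extremal inequality, a polynomial of degree at most $D$ is at most $(3+\sqrt8)^D\le6^D$ times as large at $0$ as its maximum modulus on $[1/2,1]$. Thus $Q(0)=q(0)\le3\varepsilon\cdot6^D\le18\sqrt\varepsilon$. ∎

The second lemma replaces changes of sign by bounded weights. Fix $\kappa>0$. Let the $u_j$ be independent, with density proportional to $e^{-\kappa u^2}$ on $[-L,L]$, and put
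$$t_j=e^{u_j-2L}\in[\tau,\rho],\qquad B=e^{\pi^2\kappa},\qquad\theta_j=B\cos(2\pi\kappa u_j),\qquad\eta=4e^{-\kappa L^2/2}.$$
Write $\theta_S=\prod_{j\in S}\theta_j$, and let $t^S$ be $t$ with the coordinates in $S$ negated. From here on, an unmarked expectation refers to these variables.

**Lemma 5.** Let $G$ be a polynomial. Suppose that $|\mathbb E\,G(z_S,t_{S^c})|\le K$ for all complex $z_S$ whose coordinates have modulus at most $\rho$. Then
$$\big|\mathbb E\,G(t^S)-\mathbb E\,\theta_SG(t)\big|\le|S|\,B^{|S|-1}\eta K.$$

*Proof.* First take one variable, and put $H(u)=G(e^{u-2L})$. Then $G(-t)=H(u\pm i\pi)$. Shifting the contour gives
$$\int_{-L}^Le^{-\kappa u^2}H(u\pm i\pi)\,du=\int_{-L}^Le^{-\kappa(u\mp i\pi)^2}H(u)\,du+R_\pm.$$
The two vertical sides give $|R_\pm|\le2\pi Be^{-\kappa L^2}K$. Averaging over the two signs produces the weight $e^{-\kappa u^2}B\cos(2\pi\kappa u)$. The normalizing constant of the density is at least $2e^{-\kappa}$, so the error is at most $\pi e^{\kappa(\pi^2+1-L^2)}K\le\eta K$.

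In general, average over the coordinates outside $S$ and treat those in $S$ one at a time. The weights already introduced have product at most $B^{|S|-1}$ in absolute value. ∎

## C Proof of Theorem 3(3) on the cube

Let $V$ be a set of labels that is not split. Put $L=(\ln n)/12$, and choose $\kappa$ so that $B^N=1+2^{-N-2}$. Given $F_y\in\mathcal A$ satisfying (4), define
$$a_y(\sigma)=\mathbb E\,F_y(\sigma t),\qquad\omega=\max_{y,y'\in V}\max_\sigma|a_y(\sigma)-a_{y'}(\sigma)|,$$
where products of vectors are coordinatewise.

Fix $y,y'\in V$ and $\sigma\in f^{-1}(y)$. The polynomial $G(t)=F_y(\sigma t)-F_{y'}(\sigma t)+\delta$ is nonnegative on $\Lambda^N$ and bounded by $3$ on the unit polydisc. Also $\mathbb E\,G\le\omega+\delta$.

Put $c_j=\theta_j/B\in[-1,1]$. For $s\in\{\pm1\}^N$, apply Lemma 5 to $S=\{j:s_j=-1\}$. Then replace $\theta_S$ by $\prod_{j\in S}c_j$, which differs from it by at most $B^N-1$. We obtain
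$$\bigg|a_y(\sigma s)-a_{y'}(\sigma s)-\mathbb E\bigg[G(t)\prod_j\Big(\frac{1+c_j}2+\frac{1-c_j}2s_j\Big)\bigg]\bigg|\le\zeta,$$
where $\zeta=2^{-N-2}(\omega+\delta)+6N\eta+\delta$.

As a function of $s$, the expectation has nonnegative Fourier coefficients. Therefore every parity $\chi$ satisfies
$$\chi(\sigma)\big(\hat a_y(\chi)-\hat a_{y'}(\chi)\big)\ge-\zeta.$$
Lemma 3 gives $|\hat a_y(\chi)-\hat a_{y'}(\chi)|\le2\zeta$. Summing over $\chi$ yields $\omega\le2^{N+1}\zeta$, and hence
$$\omega\le\varepsilon:=2^{N+5}N(\eta+\delta)=e^{-\Omega(L^2)}.$$

Take the complete graph on $V$, and let $\mu_{yy'}$ be the law of $\sigma t$ for a fixed $\sigma\in f^{-1}(y)$. We have shown that $f$ is $\varepsilon$-rigid, and Lemma 4 finishes the proof. ∎

## D Proof of Theorem 5

Let $m\ge8$ and $L\ge C_0\ln m$, where $C_0$ is a sufficiently large absolute constant. Choose $\kappa$ so that $B^4=m/4$. Then $\kappa=\Theta(\log m)$. Put $T^+=\Lambda^m$, and let $T^-$ consist of the points obtained from $T^+$ by negating one or two coordinates.

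### D.1 One block

**Lemma 6.** There are permutation-invariant probability measures $\mu^\pm$ on $T^\pm$ such that
$$|\mathbb E_{\mu^+}F-\mathbb E_{\mu^-}F|\le\varepsilon_1:=8e^{-m\kappa L^2/16}\qquad\text{for all }F\in\mathcal A.$$

*Proof.* Invariance can be arranged by averaging. If no such measures exist, the minimax theorem gives $F\in\mathcal A$ with $\min_{T^+}F-\max_{T^-}F>\varepsilon_1$. Subtract the midpoint of this gap, divide by two, and truncate to degree $D=\lceil m\kappa L^2\rceil$. Since $36^{-D}\le\varepsilon_1/8$, we obtain $F\in\mathcal A$ of degree at most $D$ with
$$F>\varepsilon_1/8\ \text{ on }T^+,\qquad F\le0\ \text{ on }T^-.$$

For a real or complex univariate polynomial $P$ of degree at most $D$, Markov's inequality gives $\|P'\|_\Lambda\le80D^2\|P\|_\Lambda$. Expanding at $\tau$ shows that, for large $C_0$,
$$|P(z)|\le e^{160D^2\rho}\|P\|_\Lambda\le2\|P\|_\Lambda\qquad(|z|\le\rho).\tag{5}$$

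Let $g_i$ be the largest expectation of $F$ obtained by fixing $i$ coordinates at values in $\Lambda$ and drawing the others as in Lemma 5. Then $\varepsilon_1/8<g_0\le g_1\le\dots\le1$.

Fix $i\le m/2$, and let $G$ be a restriction that attains $g_i$. It has $q\ge m/2$ free variables. Fixing one or two more of them in $\Lambda$ gives an expectation in $[0,g_{i+2}]$. By (5) in each of these variables, Lemma 5 applies with $K=4g_{i+2}$ whenever $|S|\le2$. Its error is at most $\zeta=8B\eta g_{i+2}$. For $j\ne l$ we get
$$\mathbb E\,\theta_j\theta_lG(t)\le\mathbb E\,G(t^{\{j,l\}})+\zeta\le\zeta.$$

Apply the same lemma to the reflected polynomial $G(t^{\{j\}})$, which is nonpositive on $\Lambda^q$. This gives
$$g_i\le\mathbb E\,\theta_jG(t^{\{j\}})+\zeta\le-B\,\mathbb E\,G(t^{\{j\}})+\zeta.$$
Hence $\mathbb E\,\theta_jG(t)\le\mathbb E\,G(t^{\{j\}})+\zeta\le-g_i/B+2\zeta$. Since $q\ge2B^4$,
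$$0\le\mathbb E\bigg[G(t)\Big(\frac1B+\frac1q\sum_j\theta_j\Big)^2\bigg]\le\frac{g_i}{B^2}+\frac2B\Big(2\zeta-\frac{g_i}B\Big)+\frac{B^2g_i}q+\zeta\le5\zeta-\frac{g_i}{2B^2}.$$

For large $C_0$ it follows that $g_i\le80B^3\eta\,g_{i+2}\le e^{-\kappa L^2/4}g_{i+2}$. There are at least $m/4$ even indices in $[0,m/2]$. Iterating over them gives $g_0\le e^{-m\kappa L^2/16}=\varepsilon_1/8$, a contradiction. ∎

### D.2 The cycle

**Lemma 7.** The rule $f_m$ is $\varepsilon$-rigid with $\delta\le\varepsilon=\exp(-\Omega(mL^2\log m))$.

*Proof.* For a point of $T^-$, let $\iota$ be its first negative position. By permutation invariance, each value $\iota<m$ has $\mu^-$-probability at least $m^{-2}$. Put $p_0=\varepsilon_1^{1/4}$. For large $C_0$ we have $p_0\le m^{-2}$ and $\delta\le\varepsilon_1$.

If $\mu^-(\iota=m)\ge p_0$, set $p=p_0$ and $\varepsilon_2=\varepsilon_1$. Otherwise, condition $\mu^-$ on $\iota<m$, and set $p=m^{-2}$ and $\varepsilon_2=3p_0$. In both cases:

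- every possible value of $\iota$ has probability at least $p$;
- $|\mathbb E_{\mu^+}F-\mathbb E_{\mu^-}F|\le\varepsilon_2$ for all $F\in\mathcal A$;
- $\delta\le\varepsilon_2$ and $\varepsilon_2/p^2\le3m^4p_0$.

Let $V$ consist of the labels $(b,j)$ for which $j$ is a possible value of $\iota$. Join every $(b,j)$ to every $(b+1,j')$. This graph is connected.

Write $t^{(b)}$ for block $b$. Let $\nu_b$ be the product measure under which block $b-1$ has law $\mu^+$ and the other two blocks have law $\mu^-$. Given polynomials satisfying (4), put
$$\Phi_b(t)=F_{(b,\iota(t^{(b)}))}(t).$$
Under $\nu_b$ the true label is $(b,\iota(t^{(b)}))$, so $\Phi_b-\Phi_{b+1}+\delta\ge0$ almost surely.

Block $b+1$ has law $\mu^-$ under both $\nu_b$ and $\nu_{b+1}$. Once it is fixed, $\Phi_{b+1}$ is a member of $\mathcal A$ in the other two blocks. Changing their laws one at a time gives
$$|\mathbb E_{\nu_b}\Phi_{b+1}-\mathbb E_{\nu_{b+1}}\Phi_{b+1}|\le2\varepsilon_2.$$
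Summing around the cycle, we obtain
$$\sum_{b=1}^3\mathbb E_{\nu_b}(\Phi_b-\Phi_{b+1}+\delta)\le6\varepsilon_2+3\delta\le9\varepsilon_2.$$

For the edge from $(b,j)$ to $(b+1,j')$, take $\nu_b$ conditioned on $\iota(t^{(b)})=j$ and $\iota(t^{(b+1)})=j'$. This event has probability at least $p^2$, and all the integrands above are nonnegative. The conditional expected score difference is therefore at most $9\varepsilon_2/p^2\le27m^4p_0$. We take this last quantity as $\varepsilon$. ∎

### D.3 Choice of parameters

Let $m=\lfloor r/3\rfloor$ if $r\ge24$, and $m=1$ otherwise. Put $L=\frac1{15}\ln(1/\gamma)$, and let $n$ be the least odd integer that is at least $\tau^{-4}=\gamma^{-4/5}$. Take the problem of $f_m$ on the cube.

It has $N=3m\le r+1$ classes and bags of size at most $2m\le r$. If $C$ is large enough, then $L\ge C_0\ln m$, $N\le1/\tau$ and $Nn\le1/\gamma$. The reduction in Section 5 therefore satisfies part 1.

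The rule is $\varepsilon$-rigid with $\varepsilon=\exp(-\Omega(rL^2\log r))$. This follows from Lemma 7 when $m\ge8$, and from the argument of Appendix C when $m=1$. Lemma 4 gives part 2, since for large $C$ the factor $72k^4$ is absorbed in the exponent.

Finally, for $r\ge3$ the total completion of $f_m$ has $O(r^3)$ classes and bags of size at most $3m\le r$. Each of its score representations restricts to one for $f_m$. ∎
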